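# Sharp SNR Thresholds for Data-Independent Phase Design in IRS Assisted Multi-Beam Index Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In beam-index modulation with two intelligent reflecting surfaces (IRSs), the first surface illuminates $k$ of the $N$ sub-surfaces of the second, whose phases may follow the channel but not the data. We determine how far these phases can reduce the symbol error probability. We assume ideal beams, QAM, uncorrelated Rician fading, $q$ elements per sub-surface and $R$ receive antennas. The parameters $k,q,R$ are fixed, $N\to\infty$, and the SNR is $N^\beta$. The transmitter uses a constant fraction of the activation patterns and receives $O(N)$ bits of feedback. There is a sharp threshold at

$$\beta_*=\min_{0\le j\le k-1}\max\left\{\frac{2j}{q},\frac{2k-1-j}{R}\right\}.$$

Below it, no design improves on constant phases by more than a polylogarithmic factor. Above it, a design based on Sidon sets, with one feedback bit per sub-surface, has error probability $\exp(-N^{\Omega(1)})$. If every $k$-subset of the sub-surfaces in use must be a pattern, the threshold is the minimum over $j\in\{0,k-1\}$ only, which can be strictly higher. For $q\ge 2R(k-1)/k$, both thresholds equal the packing limit $k/R$, and a detector using $O(N)$ operations suffices.

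## I. Introduction

Millimeter wave links offer wide bandwidths but are easily blocked. An IRS can restore such a link, and the choice of its reflection pattern can carry additional bits [1].

Gopi, Kalyani and Hanzo [2] combined these functions in a twin-IRS architecture. A surface $IRS_1$ near the transmitter directs a QAM symbol onto a data-dependent selection of the reflecting sub-surfaces (RSs) of a remote surface $IRS_2$. Since $IRS_2$ cannot be reconfigured for every symbol, its phases must not depend on the data. In [2] they are either constant or chosen to maximize the signal-to-noise ratio (SNR), and the closed-form error bound covers constant phases only. This leaves open how much the best data-independent phases can achieve.

Phase precoders and reflection patterns that enlarge the minimum distance have been designed algorithmically [3]–[5]. The diversity gain of distance-based selection is known for a fixed number of indices [6], [7], and the diversity–multiplexing tradeoff of media-based modulation is studied in [8]. We know of no earlier matching bounds over all phase designs when the number of indices grows. The difficulty is that $qN$ phases have to separate about $N^k$ received points.

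The closest results are combinatorial. A $B_k$-set, called a Sidon set when $k=2$, is a set whose $k$-fold sums are distinct. Kohayakawa *et al.* [9] and Dellamonica *et al.* [10] determined the exponent of the largest such subset of a sparse random set of integers. Our threshold for complete pattern tables is the one their results predict for perfect separation. An error bound needs more, since it must count how many patterns remain confusable. We also allow general pattern tables, which change the threshold.

The contributions, all for the model of Section II, are as follows.

1. We prove that below $\beta_*$ the constant phases of [2] are optimal up to a polylogarithmic factor. The bound covers every phase design and every detector.
2. We construct designs whose error probability above $\beta_*$ is $\exp(-N^{\Omega(1)})$. Constant phases give only polynomial decay.
3. We find the exact threshold for complete tables. Giving up a bounded number of index bits can lower the threshold SNR by a power of $N$.
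4. For the design that reaches the packing limit, we give a detector using $O(N)$ operations. Exhaustive detection tests $\Theta(N^k)$ hypotheses.

Table I contrasts these results with earlier work.

**Table I. Comparison with related work**

| | This paper | [2] | [3]–[5] | [9], [10] |
|---|:-:|:-:|:-:|:-:|
| Channel-dependent phases | ✓ | ✓ | ✓ | |
| Sharp exponent for distinct sums | ✓ | | | ✓ |
| Error exponent optimal over all phases | ✓ | | | |
| Threshold optimal over dense pattern tables | ✓ | | | |

Section II gives the model, Section III the design, and Section IV the detectors. Section V contains the error analysis, Section VI evaluates the thresholds, and Section VII concludes.

**Notations:** We write $[N]=\{1,\dots,N\}$, and $\binom Uk$ is the family of $k$-subsets of $U$. The lattice $\Lambda\cong\mathbb Z^{2R}$ consists of the vectors in $\mathbb C^R$ with Gaussian integer entries. For indexed vectors, $\mathbf x_A=\sum_{i\in A}\mathbf x_i$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\log$ is natural. Positive constants $c,C$ may depend on all fixed parameters, but not on $N$.

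## II. IRS Assisted Multi-Beam Index Modulation

### A. Signal Model

The surface $IRS_2$ has $N$ RSs of $q$ elements each, of which $k$ RSs are illuminated at a time. The receiver has $R$ antennas. In [2], $N,q,k,R$ are called $N_2,N_3,N_T,N_R$. We make the following assumptions.

1. The beams are ideal: selected elements receive equal amplitudes and the others receive nothing. Noise at the surfaces is neglected.
2. The channel from RS $i$ to the receiver is $\mathbf H_i\in\mathbb C^{R\times q}$. All entries are independent complex Gaussians with a fixed variance $\sigma_h^2>0$ and arbitrary means of modulus at most one. The receiver knows $\mathbf H=(\mathbf H_1,\dots,\mathbf H_N)$.
3. The constellation $\mathcal M$ is a fixed finite set of nonzero Gaussian integers, such as QAM. Put $S=\max_{s\in\mathcal M}|s|$.

RS $i$ applies a vector $\boldsymbol\theta_i\in\mathbb C^q$ with unit-modulus entries, which gives it the *signature* $\mathbf g_i=\mathbf H_i\boldsymbol\theta_i$. The transmitter draws a symbol $s\in\mathcal M$ and a pattern $A$ from a *table* $\mathcal F\subseteq\binom{[N]}k$, uniformly and independently. The received vector is

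$$\mathbf y=s\,\mathbf g_A+\mathbf w,\qquad \mathbf w\sim\mathcal{CN}(\mathbf 0,\rho^{-1}\mathbf I),\qquad \rho=N^\beta, \tag{1}$$

where $\beta>0$ is fixed.

Scheme 2 of [2] has $q=1$ and constant phases, while Schemes 1 and 3 have $k=1$. The general case is the combination suggested at the end of [2, Sec. II]. The SNR must grow polynomially because about $k\log_2N$ bits are sent in $R$ complex dimensions. At the *packing limit* $\beta=k/R$, some $N^k$ points at spacing $\rho^{-1/2}$ just fit in a bounded region.

### B. Admissible Designs

A *design* has two parts:

- a list of at most $2^{BN}$ tables, each with at least $\gamma N^k$ patterns, fixed before the channel is drawn;
- a rule that assigns to each $\mathbf H$ a table from the list and phases $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N$.

Here $B,\gamma>0$ are arbitrary constants. Thus the index rate is $k\log_2N-O(1)$, and the transmitter receives $O(N)$ bits of feedback. This includes the fixed tables of [2] and any selection of a constant fraction of the RSs. A design is *complete* if each of its tables has the form $\binom Uk$.

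Let $P_e(\mathbf H)$ be the probability of detecting $(s,A)$ incorrectly, and let $\bar P_e=\mathbb EP_e(\mathbf H)$. The bit error rate differs from it by a factor $O(\log N)$. For integers $0\le j\le k-1$, define

$$\beta_j=\max\left\{\frac{2j}q,\frac{2k-1-j}R\right\},\qquad \beta_*=\min_j\beta_j,\qquad \beta_{\rm c}=\min\{\beta_0,\beta_{k-1}\}. \tag{2}$$

## III. Implementation of the Proposed Phase Design

The design steers each signature close to a lattice point that carries an algebraic label. The labels identify $m$ of the active RSs. The remaining $k-m$ become identifiable after a few RSs are discarded.

### A. Labelled Lattice Signatures

Fix $m\in\{0,\dots,k\}$ and put $j=\min\{m,k-1\}$. Split $[N]$ into a labelled group $U_1$ of size $\lfloor mN/k\rfloor$ and an unlabelled group $U_0$. Take a prime $p>k$, a spacing $\Delta>0$ and an affine map

$$\psi:\Lambda\to(\mathbb R/\mathbb Z)^m,\qquad \psi(\mathbf z)=\boldsymbol\Xi\mathbf z+\mathbf u \pmod 1,$$

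where $\mathbf z$ is read as a vector in $\mathbb Z^{2R}$. For $\tau\in\mathbb F_p$, define the box

$$\mathcal Q_\tau=\frac1p(\tau,\tau^2,\dots,\tau^m)+\left[0,\frac1{kp}\right)^m \pmod 1 .$$

The target $\mathcal T_i$ is $\mathcal Q_0$ for $i\in U_0$ and $\bigcup_\tau\mathcal Q_\tau$ for $i\in U_1$. For $m=0$, the torus and the target are a single point of volume one. Power-sum labels are a classical device from the theory of BCH and constant-weight codes; see [11].

Put $\mathbf d=(1,0,\dots,0)^T/(4kS)$. A trial phase vector $\boldsymbol\theta$ at RS $i$ *hits* $\mathbf z\in\Lambda$ if

$$\|\mathbf H_i\boldsymbol\theta/\Delta-\mathbf d-\mathbf z\|\le\frac1{16kS^2}. \tag{3}$$

It *succeeds* if also $\psi(\mathbf z)\in\mathcal T_i$. Each RS has a stored list of trials and uses the first successful one, as computed by the receiver. Denote the point hit by $\mathbf z_i$. For $i\in U_1$, the label $\tau_i$ is defined by $\psi(\mathbf z_i)\in\mathcal Q_{\tau_i}$.

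A set $U\subseteq[N]$ is *valid* if:

1. every RS in $U$ has a successful trial;
2. the labels in $U\cap U_1$ are distinct;
3. $\mathbf z_I\ne\mathbf z_{I'}$ for all disjoint $I,I'\subseteq U\cap U_0$ with $1\le|I|=|I'|\le k-m$.

The table consists of all patterns with $m$ members in $U\cap U_1$ and $k-m$ members in $U\cap U_0$. It is specified by one bit per RS, and it is complete when $m\in\{0,k\}$.

**Lemma 1.** If $U$ is valid, the points $s\mathbf g_A$ have minimum distance at least $\Delta/(8S)$.

*Proof.* For a pattern $A$ in the table,

$$\boldsymbol\Xi\mathbf z_A+k\mathbf u\in\frac1p\Big(\sum_{i\in A\cap U_1}\tau_i^l\Big)_{l=1}^m+\left[0,\frac1p\right)^m\pmod 1. \tag{4}$$

Hence $\mathbf z_A$ determines the first $m$ power sums of the $m$ labels modulo $p$. As $p>m$, Newton's identities determine the labels, and thus $A\cap U_1$. Condition 3 then determines $A\cap U_0$. So $A\mapsto\mathbf z_A$ is injective.

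The points $s(\mathbf z+k\mathbf d)$, for $(s,\mathbf z)\in\mathcal M\times\Lambda$, are at least $1/(4S)$ apart. For equal symbols this is clear. For different symbols, the difference is a lattice vector plus $(s-s')k\mathbf d$, whose norm lies in $[1/(4S),1/2]$. By (3), $s\mathbf g_A/\Delta$ is within $1/(16S)$ of $s(\mathbf z_A+k\mathbf d)$, which proves the claim. ∎

### B. Parameter Design

**Lemma 2.** For every $\kappa>0$ there is an $\varepsilon>0$ with the following property. Let $\Delta=\varepsilon N^{-\beta_j/2}$, with $N$ large. One can fix $p=O(N)$, the map $\psi$ and $O(N^j)$ trials per RS, independently of the channel, so that a valid set omitting at most $\kappa N$ RSs exists with probability at least $1-e^{-cN}$.

*Proof.* See Appendix A. ∎

Subsets of valid sets are valid. For small $\kappa$, we may therefore discard exactly $\lfloor\kappa N\rfloor$ RSs from each nonempty group, which makes the rate independent of the channel. If no such valid set exists, the choice is arbitrary.

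## IV. Detector

### A. Optimal Detector

The maximum likelihood (ML) detector minimizes $\|\mathbf y-s\mathbf g_A\|$. By Lemma 1, it is correct for a valid set whenever

$$\|\mathbf w\|<\Delta/(16S). \tag{5}$$

### B. Algebraic Detector and Its Complexity

For $m=k$, the search over patterns can be avoided.

1. For each $s$, round $\mathbf y/(s\Delta)-k\mathbf d$ to the nearest $\mathbf z\in\Lambda$. Keep the pair minimizing $\|\mathbf y/\Delta-s(\mathbf z+k\mathbf d)\|$.
2. Read the power sums from (4), and form the polynomial whose roots are the labels.
3. Evaluate this polynomial at the labels in use, and output the RSs at which it vanishes.

Under (5), $\mathbf y/\Delta$ is less than $1/(8S)$ from $s(\mathbf z_A+k\mathbf d)$. The proof of Lemma 1 then shows that the output is correct. The first two steps take $O(1)$ arithmetic operations and the third takes $O(N)$. This holds for every $R\ge1$.

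## V. Average Error Rate Analysis

The benchmark is

$$P_0=\min\{1,N^k\rho^{-R}\}.$$

**Lemma 3.** With constant phases, the table $\binom{[N]}k$ and ML detection, $cP_0\le\bar P_e\le CP_0$ for every $\beta>0$ and all large $N$.

*Proof.* See Appendix B. ∎

The main result shows that this benchmark can hardly be improved below the threshold.

**Theorem 1.** In the model of Section II, consider any design with $\beta<\beta_*$, or any complete design with $\beta<\beta_{\rm c}$. With probability $1-o(1)$ over the channel,

$$P_e(\mathbf H)\ge\frac{P_0}{(\log N)^{3k+2R+2}}$$

holds simultaneously for all tables in the list, all phases and all detectors.

*Proof.* See Appendix C. ∎

**Theorem 2.** In the same model, let $0\le m\le k$, $j=\min\{m,k-1\}$ and $0<\zeta<1$. For large $N$, there is a design with $N$ feedback bits and at least $\frac{1-\zeta}{k+1}\binom Nk$ patterns per table whose ML error probability satisfies

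$$\bar P_e\le e^{-cN}+2^R\exp\left(-cN^{\beta-\beta_j}\right). \tag{6}$$

For $m\in\{0,k\}$, the design is complete and has at least $(1-\zeta)\binom Nk$ patterns. For $m=k$, the algebraic detector also satisfies (6).

*Proof.* Before any RS is discarded, the proportion of $k$-subsets in the table tends to $\binom km(m/k)^m(1-m/k)^{k-m}$. This is the largest probability of a binomial law on $k+1$ points, so it is at least $1/(k+1)$. It equals one for $m\in\{0,k\}$. Apply Lemma 2 with $\kappa$ small enough to give the stated table sizes.

Since $\mathbb Ee^{\rho\|\mathbf w\|^2/2}=2^R$, condition (5) fails with probability at most $2^Re^{-c\rho\Delta^2}$. This gives (6). ∎

**Corollary 1.** The best average error probability over all designs is $P_0N^{o(1)}$ for $\beta<\beta_*$, and at most $\exp(-N^{c})$ for $\beta>\beta_*$. For complete designs, the same holds with $\beta_{\rm c}$ in place of $\beta_*$.

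In terms of the multiplexing gain $r=k/\beta$, the optimal diversity is therefore $R-r$ for $k/\beta_*<r<R$, and infinite for $0<r<k/\beta_*$. Constant phases give $R-r$ throughout.

## VI. Numerical Results

Table II evaluates (2). Its entries are exact exponents, and no simulations are reported.

**Table II. SNR thresholds**

| $k$ | $q$ | $R$ | $k/R$ | $\beta_*$ | $\beta_{\rm c}$ | $\beta_0$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 2 | 1 | 1 | 2 | 2 | 2 | 3 |
| 2 | 1 | 2 | 1 | 3/2 | 3/2 | 3/2 |
| 2 | 4 | 4 | 1/2 | 1/2 | 1/2 | 3/4 |
| 2 | 4 | 8 | 1/4 | 3/8 | 3/8 | 3/8 |
| 3 | 2 | 4 | 3/4 | 1 | 5/4 | 5/4 |
| 4 | 4 | 8 | 1/2 | 3/4 | 7/8 | 7/8 |

The threshold $\beta_0$ needs only a bounded number of trials per RS. For complete tables with $k\ge2$, larger RSs do not improve on it until $q>2R(k-1)/(2k-1)$. The packing limit is reached exactly when $q\ge2R(k-1)/k$. For example, the $2\times2$ RSs used in [2] reach it with two beams and up to four receive antennas.

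The last two rows show the value of splitting the RSs into two groups. For $(k,q,R)=(3,2,4)$, the table with $m=1$ costs about $\log_2(9/4)\approx1.17$ bits and lowers the threshold SNR from $N^{5/4}$ to $N$.

These conclusions are asymptotic. The constants in Lemma 2 are large, and we claim no gain for a particular finite surface. Theorem 2 also uses one feedback bit per RS, which the schemes of [2] do not need.

## VII. Conclusions

For ideal beams, uncorrelated Rician fading and $O(N)$ bits of transmitter feedback, data-independent phase design has a sharp SNR threshold. Below it, constant phases are optimal up to a polylogarithmic factor. Above it, labelled lattice signatures make the error probability decay faster than any power of the SNR. The behaviour at the threshold itself remains open. The results do not cover beam leakage, attenuating elements, or a transmitter that learns the whole channel and deletes confusable patterns individually.

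## Appendix A: Proof of Lemma 2

Let $L\ge1$ be a large integer constant, and choose a prime $p\in[L^3N,2L^3N]$. Draw the entries of $\boldsymbol\Xi$ and $\mathbf u$ independently and uniformly from $[0,1)$. The values of $\psi$ at two distinct lattice points are then independent and uniform.

The volume $\nu_i$ of $\mathcal T_i$ is $(kp)^{-m}$ on $U_0$ and $p(kp)^{-m}$ on $U_1$. As $U_0$ is empty for $m=k$, we always have $\nu_i\ge k^{-k}p^{-j}$. Give RS $i$ a list of $\ell_i=\lceil L/\nu_i\rceil$ independent uniform phase vectors. For $\varepsilon\le1$, (2) yields

$$L\le\ell_i\nu_i\le2L,\quad \ell_i\le C_LN^j,\quad \Delta^q\le\varepsilon N^{-j},\quad \Delta^{2R}\le\varepsilon N^{j+1-2k}\le\varepsilon N^{-j-1}. \tag{7}$$

In this appendix, $C$ is independent of $L$ and $\varepsilon$, and $C_L$ is independent of $\varepsilon$. We bound the expected number of violations of each validity condition.

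*1) RSs without a success.* Take two trials $\boldsymbol\theta,\boldsymbol\theta'$ of RS $i$, and consider the law of $(\mathbf H_i\boldsymbol\theta,\mathbf H_i\boldsymbol\theta')/\Delta$ modulo $\Lambda^2$. Its Fourier coefficient at a nonzero $(\boldsymbol\xi,\boldsymbol\xi')\in\Lambda^2$ has modulus at most

$$\mathbb E\exp\left(-\pi^2\sigma_h^2\|\boldsymbol\theta\boldsymbol\xi^H+\boldsymbol\theta'\boldsymbol\xi'^H\|^2/\Delta^2\right).$$

The matrix in the exponent is almost surely nonzero, so this tends to zero, uniformly in the channel means. By Weyl's criterion, the law tends to the uniform one. Let $\omega$ be the volume of the ball in (3). One trial then hits with probability $\omega+o(1)$, and two trials both hit with probability $\omega^2+o(1)$.

Hitting the same point requires $\|\mathbf H_i(\boldsymbol\theta-\boldsymbol\theta')\|\le\Delta$. Given $\|\boldsymbol\theta-\boldsymbol\theta'\|=x$, this has probability at most $C(\Delta/x)^{2R}$. Also $\Pr\{\|\boldsymbol\theta-\boldsymbol\theta'\|\le x\}\le Cx^q$. Summing over dyadic ranges of $x$, the probability $\chi$ of hitting the same point satisfies

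$$\chi\le C\big(\Delta^q+\Delta^{2R}\log(1/\Delta)\big).$$

Let $Z$ count the successful trials of RS $i$. Pairwise independence of $\psi$ gives

$$\mathbb EZ=\ell_i\nu_i(\omega+o(1)),\qquad \mathbb EZ(Z-1)\le\ell_i^2\big[\nu_i^2(\omega^2+o(1))+\nu_i\chi\big].$$

By Chebyshev's inequality and (7), $\Pr\{Z=0\}\le C/L+C_L\varepsilon+o(1)$.

*2) Equal labels.* A trial hits any specified lattice point with probability at most $C\Delta^{2R}$, since $\mathbf H_i\boldsymbol\theta$ has bounded density. Consider two RSs in $U_1$, and separate pairs of their trials according to whether they hit different points or the same point. The RSs receive equal labels with probability at most

$$\ell_i^2\left(\nu_i^2/p+C\nu_i\Delta^{2R}\right)\le(4/L+C_L\varepsilon)/N .$$

*3) Equal sums.* Here $m=j$. For given $I,I'$, condition on $\psi$ and on the channels and trials of all RSs except one $i\in I$. The equation $\mathbf z_I=\mathbf z_{I'}$ prescribes $\mathbf z_i$, so it has probability at most $C\ell_i\Delta^{2R}$. By (7), the expected number of such equations is at most

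$$C_LN^{2(k-j)}N^j\Delta^{2R}\le C_L\varepsilon N.$$

Let $D$ be the least number of RSs whose removal leaves a valid set. Removing one RS per violation gives $\mathbb ED\le(C/L+C_L\varepsilon+o(1))N$. Choose $L$ and then $\varepsilon$ so that this is at most $\kappa N/2$, and fix a map $\psi$ with $\mathbb E[D\mid\psi]\le\kappa N/2$.

The RSs are independent, and changing the channel and trials of one RS changes $D$ by at most one. The bounded differences inequality [12] gives $\Pr\{D>\kappa N\}\le e^{-\kappa^2N/2}$. By averaging, some fixed choice of the trials satisfies the same bound. ∎

## Appendix B: Proof of Lemma 3

The difference $\mathbf v$ of the signal points of two distinct messages is Gaussian with covariance at least $q\sigma_h^2\mathbf I$, so its density is bounded. The pairwise error probability is at most $\mathbb Ee^{-\rho\|\mathbf v\|^2/4}\le C\rho^{-R}$. The union bound gives the upper estimate.

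For the lower estimate, fix $(s,A)$. Let $Z$ count the patterns $A'$ disjoint from $A$ with $\|\mathbf g_A-\mathbf g_{A'}\|\le\rho^{-1/2}$. Each difference has bounded mean and covariance $2kq\sigma_h^2\mathbf I$, so $\mathbb EZ=\Theta(N^k\rho^{-R})$.

Two different differences have correlation coefficient at most $1-1/(2k)$, and hence bounded joint density. Thus $\mathbb EZ^2\le\mathbb EZ+C(\mathbb EZ)^2$, and

$$\Pr\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2\ge cP_0.$$

When $Z>0$, a competing point lies within $S\rho^{-1/2}$, and the ML detector errs with probability at least $c$. ∎

## Appendix C: Proof of Theorem 1

We reduce errors to coinciding sums and show that a random sample of the designed signatures is close to an independent sample. We then find coincidences in the independent sample that survive the alteration of a small fraction of its entries.

Put $\delta=\rho^{-1/2}$, $a=R\beta$, $b=q\beta/2$ and $t=\lfloor N/\log^3N\rfloor$. By (2),

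$$\beta\ge\beta_j\iff a\ge2k-1-j\ \text{ and }\ b\ge j. \tag{8}$$

### A. Reduction to Coinciding Sums

Consider all phase vectors whose phases are multiples of $2\pi/\lceil\delta^{-1}\log N\rceil$. There are $N^{b+o(1)}$ of them. For each, round $\mathbf H_i\boldsymbol\theta/\delta$ to $\Lambda$, and let $\mathcal X_i$ be the set of resulting points. These sets are independent, and

$$\Pr\{\mathbf x\in\mathcal X_i\}\le N^{b-a+o(1)}\qquad\text{for all }\mathbf x\in\Lambda. \tag{9}$$

Let $\mathcal B=\{\mathbf x\in\Lambda:\|\mathbf x\|\le2\sqrt q\,\delta^{-1}\log N\}$. With probability $1-o(1)$, all $\|\mathbf H_i\|\le\log N$. In that case, every choice of phases admits points $X_i\in\mathcal X_i\cap\mathcal B$ with $\|\mathbf g_i-\delta X_i\|\le C\delta$.

Sums of at most $k$ points of $\mathcal B$ take at most $n=C\rho^R\log^{2R}N$ values. Put

$$a'=\log_t(n\log N)=a+o(1),\qquad\lambda=\max\{0,a'-k\},$$

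so that $t^{-\lambda}\ge cP_0/(\log N)^{3k+2R+1}$.

Call $A\in\mathcal F$ *ambiguous* if $X_A=X_{A'}$ for another $A'\in\mathcal F$. Consider a symbol and a class of $h\ge2$ patterns with the same sum. Their output densities are all at least $c\delta^{-2R}$ on a common ball of radius $\delta$. At each output, a detector is correct for at most one of them. Their error probabilities therefore sum to at least $c(h-1)\ge ch/2$, and

$$P_e(\mathbf H)\ge cN^{-k}\,\#\{\text{ambiguous patterns}\}. \tag{10}$$

For a table $\mathcal F$, let $\mathcal E$ be the event that some $X\in\prod_i(\mathcal X_i\cap\mathcal B)$ has fewer than $N^kt^{-\lambda}/\sqrt{\log N}$ ambiguous patterns. By (10) and a union bound over the tables, it suffices to prove $\Pr(\mathcal E)\le e^{-(B+1)N}$ for large $N$.

Suppose this fails along a sequence of sizes and tables. From now on, condition on $\mathcal E$ and let $X$ be the first witness in a fixed order. We show that $X$ has at least $cN^kt^{-\lambda}$ ambiguous patterns in expectation, which is a contradiction.

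Fix $\epsilon>0$ and put $b'=b+3\epsilon$. For small $\epsilon$ and large $N$, every strict integer upper bound on $a$ or $b$ also holds for $a'$ or $b'$, respectively.

### B. An Almost Independent Sample

For a complete design, write $\mathcal F=\binom Uk$. Otherwise put $U=[N]$. In both cases $|U|\ge cN$. Draw indices $\pi_1,\pi_2,\dots$ uniformly from $U$, independently of each other and of $X$. The sequence

$$V_l=(\pi_l,X_{\pi_l})\in\Omega:=U\times\mathcal B$$

is exchangeable.

Given a prefix $(V_1,\dots,V_u)$, let $\mu$ be the conditional law of $V_{u+1}$. Its index marginal is uniform on $U$. Let $\mu_h$ be the probability mass function of the sum of the lattice components of $h$ independent samples from $\mu$, with $\mu_0$ the unit mass at zero.

The next lemma uses the conditioning argument known as correlation rounding [13]. Kozma and Samotij [14] use a related argument for lower tails.

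**Lemma 4.** There is a $u\le2kt\log^2N$ such that, outside a set of prefixes of probability $o(1)$:

1. the next $T=2kt$ variables can be coupled with independent samples from $\mu$ so that the expected number of mismatches is $o(t)$;
2. the set $\mathcal C=\{\mathbf x:\mu_1(\mathbf x)>N^{b-a+\epsilon}\}$ satisfies $\mu_1(\mathcal C)=o(1)$.

*Proof.* Let $e_l$ be the conditional entropy of $V_{l+1}$ given $V_1,\dots,V_l$. By exchangeability it is nonincreasing, and $0\le e_l\le C\log N$. Among the first $\lfloor\log^2N\rfloor$ consecutive windows of length $T$, one therefore has $e_u-e_{u+T}=O(1/\log N)$.

Let $\mathrm{KL}$ be the relative entropy of the conditional law of this window with respect to $\mu^{\otimes T}$. Its mean over prefixes is

$$Te_u-\sum_{l=0}^{T-1}e_{u+l}=O(T/\log N).$$

Marton's inequality [15] states that a law on $\Omega^T$ can be coupled with a product law at expected Hamming distance at most $\sqrt{T\cdot\mathrm{KL}}$. Markov's inequality now gives part 1.

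Each possible prefix defines a deterministic set $\mathcal C$ of size at most $N^{a-b-\epsilon}$. By (9), before conditioning on $\mathcal E$, the sets $\mathcal X_i$ meet it independently with probability at most $N^{-\epsilon/2}$. After conditioning on $\mathcal E$, the probability that at least $N/\sqrt{\log N}$ of them meet it is at most

$$e^{(B+1)N}\,2^N\exp\left(-\tfrac\epsilon2N\sqrt{\log N}\right).$$

There are at most $|\Omega|^u=e^{O(N)}$ prefixes. So with probability $1-o(1)$, each of these sets contains $X_i$ for only $o(N)$ indices $i$. Since $\pi_{u+1}$ is independent of $X$ and of the prefix, $\mathbb E\mu_1(\mathcal C)=o(1)$. Markov's inequality gives part 2. ∎

### C. Finding a Core

Fix a prefix satisfying Lemma 4. For a tuple $v\in(\operatorname{supp}\mu)^k$ with lattice components $\mathbf x_1,\dots,\mathbf x_k$, put

$$F(I)=-\log_t\mu_{|I|}(\mathbf x_I),\qquad I\subseteq[k].$$

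Then $F\ge0$ and $F(\emptyset)=0$. Define $\phi(0)=0$ and $\phi(h)=\min\{2h-1,h+\lambda\}$ for $h\ge1$. A nonempty set $K\subseteq[k]$ is a *core* of $v$ if

$$F(K)-F(K\setminus I)\le\phi(|I|)\qquad\text{for all }I\subseteq K. \tag{11}$$

This property depends only on $(\mathbf x_l)_{l\in K}$. It limits how much any subset of these summands reveals about their sum.

**Lemma 5.** There is a nonempty $K\subseteq[k]$ with $\mu^{\otimes k}(\mathcal G)\ge c$, where $\mathcal G$ is the set of tuples that have core $K$ and whose indices form a pattern of $\mathcal F$.

*Proof.* We first show that with probability $1-o(1)$, a tuple is *typical*: for all nonempty $I$ and distinct $l,l'\notin I$,

$$F(I)\le a',\qquad F([k])-F(I)\le b', \tag{12}$$

$$F(I\cup\{l,l'\})+F(I)\le F(I\cup\{l\})+F(I\cup\{l'\})+\log_t\log N. \tag{13}$$

The first bound fails with probability at most $1/\log N$, because $\mathbf x_I$ takes at most $n$ values.

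For the second, let $h=|I|$ and $i\in I$. Summing over $\mathbf x_i$ with the other summands fixed gives $\mathbb E[\mu_h(\mathbf x_I)/\mu_1(\mathbf x_i)]\le1$. By Markov's inequality and Lemma 4, $F(I)\ge a-b-2\epsilon$ with probability $1-o(1)$. Together with $F([k])\le a'$, this proves (12).

Inequality (13) is a pointwise form of the Kaimanovich–Vershik inequality [16]. Summing according to the total $\mathbf z$ gives

$$\mathbb E\frac{\mu_{h+1}(\mathbf x_I+\mathbf x_l)\,\mu_{h+1}(\mathbf x_I+\mathbf x_{l'})}{\mu_h(\mathbf x_I)\,\mu_{h+2}(\mathbf x_I+\mathbf x_l+\mathbf x_{l'})}\le\sum_{\mathbf z}\frac{\big(\sum_{\mathbf x}\mu_1(\mathbf x)\mu_{h+1}(\mathbf z-\mathbf x)\big)^2}{\mu_{h+2}(\mathbf z)}=1,$$

and Markov's inequality applies again. Here and below, terms with zero denominator are omitted.

*Case 1: $\beta<\beta_*$.* We show that every typical tuple has a core. Put $\Phi(I)=F(I)-|I|$. If $\Phi$ takes a negative value, a minimizer $K$ is nonempty and satisfies $F(K)-F(K\setminus I)\le|I|$, so it is a core.

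Suppose instead that $\Phi\ge0$. Start with $K=[k]$, and repeatedly remove any nonempty $I\subseteq K$ with

$$F(K)-F(K\setminus I)>2|I|-1.$$

Assume that this exhausts $[k]$ in $j+1$ steps, and let $I_*$ be the last set removed. Summing all the inequalities gives $F([k])>2k-1-j$. Summing the first $j$ gives $F([k])-F(I_*)\ge j$. By (12), $a'>2k-1-j$ and $b'\ge j$. Then (8) gives $\beta\ge\beta_j$, a contradiction.

The process therefore stops at a nonempty $K$, which satisfies the bound $2|I|-1$. Each removal lowers $\Phi$, so

$$F(K)-F(K\setminus I)-|I|=\Phi(K)-\Phi(K\setminus I)\le\Phi([k])\le\lambda .$$

Thus $K$ is a core. The indices form a pattern with probability $k!|\mathcal F|/|U|^k\ge\gamma$. Since there are fewer than $2^k$ possible cores, the claim follows.

*Case 2: the design is complete and $\beta_*\le\beta<\beta_{\rm c}$.* Here $k\ge3$. Since $\beta_*\ge k/R$, (8) gives $a'<2k-1$ and $b'<k-1$. Fix $\eta>0$ with

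$$\eta(k^2+1)\le1-b'/(k-1).$$

Draw a large constant number $h_0$ of independent samples from $\mu$. With probability $1-o(1)$, their indices are distinct and every $k$ of them are typical. Colour each subset $I$ of at most $k$ samples by $\lfloor F(I)/\eta\rfloor$, using at most $2k/\eta+1$ colours.

By Ramsey's theorem, if $h_0$ is large enough, there are $k$ samples on whose subsets the colour depends only on the size. By symmetry, a random $k$-tuple has this property, is typical and has distinct indices with probability at least $(1-o(1))/\binom{h_0}k$. Its indices form a pattern because the table is complete.

For such a tuple put $f_h=F([h])$. By (13), $f_{h+2}-2f_{h+1}+f_h\le2\eta$ for $1\le h\le k-2$ and large $N$. Hence $f_h-\eta h^2$ is concave on $\{1,\dots,k\}$. The average of its last $h$ increments is at most the average of all $k-1$ increments. For $1\le|I|\le k-1$, (12) now gives

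$$F([k])-F([k]\setminus I)\le\frac{|I|\,b'}{k-1}+\eta k^2+\eta\le|I|.$$

Finally, $F([k])\le a'\le\phi(k)$. So $[k]$ is a core. ∎

### D. Counting the Ambiguous Patterns

Take $K$ and $\mathcal G$ from Lemma 5, and put $r=|K|$. We use $k+r$ *slots*: the set $[k]$ and a disjoint copy $K'$ of $K$. Fill them with independent samples from $\mu$. Let $v$ be the tuple in $[k]$, and let $v'$ be obtained from $v$ by replacing the entries in $K$ with those in $K'$. Define

$$W_0=\frac{\mathbf 1\{v\in\mathcal G,\ v'\in\mathcal G,\ \mathbf x_K=\mathbf x_{K'}\}}{\mu_r(\mathbf x_K)}.$$

Let $W=W_0$ if all $k+r$ indices are distinct, and $W=0$ otherwise.

*1) Conditional means.* For every set $J$ of slots, we claim that

$$\mathbb E[W_0\mid\text{entries in }J]\le t^{\phi(h(J))},\qquad h(J)=\min\{|J\cap K|,|J\cap K'|\}. \tag{14}$$

By symmetry, assume that the minimum is attained by $I=J\cap K$. In $W_0$, keep only the requirements that $K$ is a core of $v$ and that the sums agree. The conditional mean is then at most

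$$\sum_{\mathbf z}\frac{\Pr\{\mathbf x_K=\mathbf z,\ K\text{ is a core of }v\mid J\}}{\mu_r(\mathbf z)}\,\Pr\{\mathbf x_{K'}=\mathbf z\mid J\}.$$

The numerator is at most $\mu_{r-|I|}(\mathbf z-\mathbf x_I)$. If the numerator is nonzero, some tuple with core $K$ has the given entries in $I$ and has sum $\mathbf z$ over $K$. For that tuple, (11) reads $\mu_{r-|I|}(\mathbf z-\mathbf x_I)\le t^{\phi(|I|)}\mu_r(\mathbf z)$. Summing over $\mathbf z$ proves (14). In particular, $\mathbb EW\le1$.

*2) The mean is bounded below.* Let $v^\circ$ denote the entries in $[k]\setminus K$. Given $v^\circ$, the tuples $v$ and $v'$ are independent and identically distributed. The Cauchy–Schwarz inequality gives

$$\mathbb EW_0=\mathbb E\sum_{\mathbf z}\frac{\Pr\{v\in\mathcal G,\ \mathbf x_K=\mathbf z\mid v^\circ\}^2}{\mu_r(\mathbf z)}\ge\mathbb E\big[\Pr\{v\in\mathcal G\mid v^\circ\}^2\big]\ge\mu^{\otimes k}(\mathcal G)^2 .$$

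When $W_0>0$, an index can repeat only between a slot of $K$ and a slot of $K'$. Each such repetition has probability $1/|U|$. Given these two entries, the mean of $W_0$ is at most $t$ by (14). Hence

$$\mathbb EW\ge\mathbb EW_0-k^2t/|U|\ge c. \tag{15}$$

*3) Second moments.* Let $\tilde V$ be the independent sample of Lemma 4, coupled with the true window. Assign to each slot its own block of $t$ positions in the window, using the first $k$ blocks for $[k]$. Select one position in each block, uniformly and independently of everything else. From now on, evaluate $W$ on the selected entries of $\tilde V$. Its law is unchanged.

For a set $J$ of slots, let $W_J$ be the average of $W$ over the selections outside $J$. To compute $\mathbb EW_J^2$, take two selections that agree on $J$ and are otherwise independent. They agree on exactly $J'\supseteq J$ with probability at most $t^{-|J'\setminus J|}$. In that case the two weights are conditionally independent given the entries in $J'$. By (14), their product has mean at most $t^{\phi(h(J'))}\mathbb EW$. Therefore

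$$\mathbb EW_J^2\le\sum_{J'\supseteq J}t^{\phi(h(J'))-|J'\setminus J|}.$$

If $|J|=1$, then $\phi(h(J'))\le|J'|-1$. If $J=[k]$, then $h(J')=|J'\setminus J|$ and $\phi(h(J'))\le|J'\setminus J|+\lambda$. Thus

$$\mathbb EW_{\{l\}}^2\le4^k\quad\text{for each slot }l,\qquad\mathbb EW_{[k]}^2\le2^kt^\lambda. \tag{16}$$

*4) Return to the designed signatures.* Let $\mathcal D_l$ be the event that $V$ and $\tilde V$ differ at the position selected for slot $l$. By Lemma 4, $\Pr(\mathcal D_l)=o(1)$. Let $\mathcal A$ be the event that the true indices at the positions selected for $[k]$ form an ambiguous pattern.

If $W>0$ and no $\mathcal D_l$ occurs, then $v$ and $v'$ give two distinct patterns of $\mathcal F$ with equal sums under $X$. Hence $\mathcal A$ occurs. The event $\mathcal D_l$ involves the selection only in slot $l$, and $\mathcal A$ involves it only in $[k]$. Averaging over the other slots, and using (15), (16) and the Cauchy–Schwarz inequality, we get

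$$c\le\mathbb EW\le\sum_l\mathbb E\big[W_{\{l\}}\mathbf 1_{\mathcal D_l}\big]+\mathbb E\big[W_{[k]}\mathbf 1_{\mathcal A}\big]\le o(1)+\sqrt{2^kt^\lambda\Pr(\mathcal A)}.$$

So $\Pr(\mathcal A)\ge ct^{-\lambda}$ given any prefix satisfying Lemma 4. These prefixes have total probability $1-o(1)$, so the bound persists after averaging over the prefix.

The selected indices are independent, uniform on $U$, and independent of $X$. The expected number of ambiguous patterns is therefore

$$\frac{|U|^k}{k!}\Pr(\mathcal A)\ge cN^kt^{-\lambda}.$$

This contradicts the definition of $\mathcal E$ and proves Theorem 1. ∎
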